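\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{a4wide}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title{Series of convex functions: a short proof of the formulas for the
subdifferential and the conjugate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
C. Vall\'{e}e and C. Z\u{a}linescu, extending a theorem of X. Y. Zheng,
showed that a pointwise convergent series of continuous convex functions with
continuous sum on a locally convex space can be subdifferentiated term by
term. We prove this theorem, in its full generality, by means of a
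Hahn--Banach extension to the space of eventually constant sequences. Neither
termwise directional differentiation nor the Moreau--Rockafellar theorem is
needed. We then recover in a few lines the version with norm convergence and
the formula for the conjugate of the sum.
\end{abstract}

\textbf{Key words:} Series of convex functions, subdifferential, conjugate,
Hahn--Banach theorem.

\section{Introduction}

This note is about the formula
\begin{equation}
\partial\bigg(\sum_{n\geq1}f_{n}\bigg)(x)=w^{\ast}\text{-}\sum_{n\geq1}\partial f_{n}(x),
\label{r-main}
\end{equation}
obtained in Banach spaces by X. Y. Zheng \cite{Zhe:98} and in locally convex
spaces by C. Vall\'{e}e and C. Z\u{a}linescu \cite[Th.\ 9]{ValZal:16}. On it
the latter authors base their formula for the conjugate of a countable sum and
their treatment of entropy minimization in Statistical Physics. Their proof has
three stages. First, a uniform convergence argument shows that directional
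derivatives can be computed term by term \cite[Th.\ 3]{ValZal:16}. Next, a
subgradient of the sum is split recursively, the Moreau--Rockafellar theorem
being applied to each remainder of the series. Finally, the first stage is
applied to the remainders to show that the recursion exhausts the subgradient.

The later work known to us aims at greater generality. R. Correa, A. Hantoute
and P. P\'{e}rez-Aros \cite[Th.\ 2]{CorHanPer:19} describe the
$\varepsilon$-subdifferential of a convex integral function, countable sums
included, even at boundary points of the domain. They use a
finite-dimensional reduction, Tychonoff's theorem and the decomposition of
$(L^{\infty})^{\ast}$. For sums over arbitrary index sets see
\cite{HanJouVic:23}, \cite{HanKruLop:24}.

We obtain all the terms of the decomposition at once, as the coordinates of
one linear functional, and we estimate the remainders by function values. The
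only result used, apart from elementary facts, is the algebraic Hahn--Banach
theorem. Giving each summand its own variable and extending a functional from
the diagonal is a classical device for finite sums and for integrals; see
V. Strassen \cite[Th.\ 1]{Str:65}, A. D. Ioffe and V. L. Levin
\cite{IofLev:72}, and the recent account \cite{KusKut:25} for this circle of
ideas. Testing the remainders at $u$ and $-u$ is taken from \cite{ValZal:16}.
What we add is the observation that, on the eventually constant sequences, this
device applies directly to the functions $f_{n}$ and also gives the convergence
of the resulting series.

Section 2 contains the proof of (\ref{r-main}) and of its version for the norm
topology \cite[Th.\ 10]{ValZal:16}. In Section 3 we deduce the formula for the
conjugate \cite[Prop.\ 15 (v)]{ValZal:16} and recall how it applies to the
entropy. Statements of \cite{CorHanPer:19} and \cite{ValZal:16} are numbered as
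in the arXiv versions; none of them is used in the proofs.

\section{The subdifferential of the sum of a series}

Below, $E$ is a real separated locally convex space with topological dual
$E^{\ast}$, and $\Lambda(E)$ is the class of proper convex functions on $E$.
The sum of a series is the limit of its partial sums; absolute convergence is
not assumed. If $f,f_{n}\in\Lambda(E)$ and $f=\sum_{n\geq1}f_{n}$ pointwise,
then every $f_{n}$ is finite on $\dom f$. Hence the remainders
\[
R_{n}:\dom f\rightarrow\mathbb{R},\qquad R_{n}(x):=\sum_{k\geq n}f_{k}(x),
\]
are well defined and convex, and they tend pointwise to $0$. Formula
(\ref{r-main}) is understood in the following sense.

\begin{definition}
\label{d1}\emph{(Zheng \cite{Zhe:98}; see \cite[Def.\ 1]{ValZal:16})} Let
$\tau$ be a separated locally convex topology on $E^{\ast}$. For nonempty sets
$A,A_{n}\subset E^{\ast}$, we write $A=\tau$-$\sum_{n\geq1}A_{n}$ when:

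\begin{itemize}
\item[$(I)$] for any choice of $x_{n}^{\ast}\in A_{n}$ $(n\geq1)$, the series
$\sum_{n\geq1}x_{n}^{\ast}$ has a $\tau$-sum, which lies in $A$;

\item[$(II)$] the remainders $\sum_{k\geq n}x_{k}^{\ast}$ tend to $0$ for
$\tau$, uniformly with respect to these choices;

\item[$(III)$] every element of $A$ is the sum of such a series.
\end{itemize}
\end{definition}

The Hahn--Banach theorem \cite[Th.\ 3.2]{Rud:91} says that if $p$ is a finite
sublinear function on a real linear space $Z$, then any linear functional
majorized by $p$ on a subspace has a linear extension majorized by $p$ on $Z$.
It is well known that the majorant need only be convex; we include the usual
reduction.

\begin{lemma}
\label{l-hb}Let $C$ be a convex absorbing subset of a real linear space $Z$,
and let $F:C\rightarrow\mathbb{R}$ be convex with $F(0)=0$. If $\ell$ is a
linear functional on a subspace $M\subset Z$ and $\ell\leq F$ on $M\cap C$,
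then $\ell$ has a linear extension $L:Z\rightarrow\mathbb{R}$ with $L\leq F$ on
$C$.
\end{lemma}

Proof. Set $p(z):=\inf\{sF(z/s)\mid s>0,\ z/s\in C\}<\infty$. For $s,t>0$ and
$z/s,w/t\in C$, convexity gives
$(s+t)F\big(\frac{z+w}{s+t}\big)\leq sF(z/s)+tF(w/t)$. So $p$ is finite (take
$w=-z$) and subadditive, and it is clearly positively homogeneous. Since
$\ell\leq p$ on $M$ and $p\leq F$ on $C$, the Hahn--Banach theorem provides
$L$. \hfill$\square$

\medskip

The next statement is \cite[Th.\ 9]{ValZal:16}, written for one point at a time.

\begin{theorem}
\label{t-main}Suppose that $f,f_{n}\in\Lambda(E)$ and $f=\sum_{n\geq1}f_{n}$
pointwise on $E$. If $f$ and all the $f_{n}$ are continuous at
$\overline{x}\in\inte(\dom f)$, then
\[
\partial f(\overline{x})=w^{\ast}\text{-}\sum_{n\geq1}\partial f_{n}(\overline{x}).
\]
\end{theorem}

Proof. After translating and subtracting constants, $\overline{x}=0$ and
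$f(0)=f_{n}(0)=0$. The set $V:=\dom f\cap(-\dom f)$ is a convex symmetric
neighborhood of $0$. As $V$ is absorbing, weak$^{\ast}$ convergence need only
be tested at points of $V$. For $g\in\{f,f_{1},f_{2},\ldots\}$ and a linear
functional $\ell$ on $E$,
\begin{equation}
\ell\leq g\text{ on }V\quad\Longrightarrow\quad\ell\in\partial g(0).
\label{r-loc}
\end{equation}
Indeed, $\ell$ is bounded above near $0$, hence continuous, and
$t\ell(u)\leq g(tu)\leq tg(u)$ for $u\in E$ and small $t>0$. In particular
$\partial g(0)\neq\emptyset$, by Lemma \ref{l-hb} with $M=\{0\}$. Moreover,
evaluating $\ell$ at $u$ and $-u$, we see that
\begin{equation}
\ell\leq R_{n}\text{ on }V\quad\Longrightarrow\quad
|\ell(u)|\leq\max\{R_{n}(u),R_{n}(-u)\}\quad\forall u\in V,
\label{r-tail}
\end{equation}
and this bound tends to $0$ as $n\rightarrow\infty$.

(I), (II) Let $x_{k}^{\ast}\in\partial f_{k}(0)$ for $k\geq1$. For $u\in V$,
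\[
0\leq f_{k}(u)-\langle u,x_{k}^{\ast}\rangle\leq f_{k}(u)+f_{k}(-u),
\]
so $\sum_{k\geq1}\langle u,x_{k}^{\ast}\rangle$ converges, by the comparison
test. Thus $\sum_{k\geq n}x_{k}^{\ast}$ converges pointwise on $E$ to a linear
functional, which is majorized by $R_{n}$ on $V$. For $n=1$ this gives (I), by
(\ref{r-loc}). It also gives (II), since the bound in (\ref{r-tail}) does not
depend on the $x_{k}^{\ast}$.

(III) Let $x^{\ast}\in\partial f(0)$. Let $Z$ be the linear space of eventually
constant sequences $z=(z_{k})_{k\geq1}$ in $E$, and let $C$ consist of those
having all their terms in $V$. The convex set $C$ is absorbing, because each
$z\in Z$ takes finitely many values. The function
\[
F(z):=\sum_{k\geq1}f_{k}(z_{k})\qquad(z\in C)
\]
is finite, a remainder of this series being of the form $R_{n}(u)$ with
$u\in V$. It is convex and $F(0)=0$. On the constant sequences in $C$ it
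majorizes the functional $(u,u,\ldots)\mapsto\langle u,x^{\ast}\rangle$. By
Lemma \ref{l-hb}, this functional has a linear extension $L$ to $Z$ with
$L\leq F$ on $C$. Define, for $u\in E$,
\[
x_{n}^{\ast}(u):=L(\underbrace{0,\ldots,0}_{n-1},u,0,0,\ldots).
\]
Then $x_{n}^{\ast}\leq f_{n}$ on $V$, so $x_{n}^{\ast}\in\partial f_{n}(0)$ by
(\ref{r-loc}). Furthermore,
\[
\bigg\langle u,x^{\ast}-\sum_{k<n}x_{k}^{\ast}\bigg\rangle
=L(\underbrace{0,\ldots,0}_{n-1},u,u,u,\ldots)\leq R_{n}(u)\quad\forall u\in V,
\]
so $x^{\ast}=w^{\ast}$-$\sum_{n\geq1}x_{n}^{\ast}$ by (\ref{r-tail}).
\hfill$\square$

\begin{remark}
The space $Z$ is the smallest one containing the constant sequences and the
finitely supported ones, and no topology on it is needed. The space of bounded
sequences, which the theory of integral functionals suggests, would not do. For
$E=\ell^{2}$ with its canonical basis $(e_{n})$ and
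$f_{n}(x):=\langle x,e_{n}\rangle^{2}$, the sum $f=\Vert\cdot\Vert^{2}$ is
continuous, but $\sum_{n\geq1}f_{n}(te_{n})=\infty$ for all $t\neq0$.
\end{remark}

Estimating by function values also shortens the proof of
\cite[Th.\ 10]{ValZal:16}, which is obtained there from the locally uniform
convergence of the series of directional derivatives.

\begin{theorem}
\label{t-norm}Suppose that $E$ is normed, that $f,f_{n}\in\Lambda(E)$ are
continuous on $\inte(\dom f)$, and that $f=\sum_{n\geq1}f_{n}$ pointwise on $E$
and uniformly on some nonempty open subset of $\dom f$. Then, for each
$\overline{x}\in\inte(\dom f)$,
\[
\partial f(\overline{x})=\Vert\cdot\Vert\text{-}\sum_{n\geq1}\partial f_{n}(\overline{x}).
\]
In addition, $\big\Vert\sum_{k\geq n}x_{k}^{\ast}\big\Vert\rightarrow0$
uniformly with respect to $x$ in a neighborhood of $\overline{x}$ and to the
choice of $x_{k}^{\ast}\in\partial f_{k}(x)$ $(k\geq1)$.
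\end{theorem}

Proof. Let $B$ be the closed unit ball of $E$. Choose $a\in E$ and $r>0$ such
that $R_{n}\rightarrow0$ uniformly on $a+2rB\subset\dom f$. Since
$\overline{x}$ is an interior point, $\overline{x}=\lambda a+(1-\lambda)b$ with
$b\in\dom f$ and $\lambda\in(0,1)$. Put $\rho:=\lambda r$. On the ball
$\overline{x}+2\rho B=\lambda(a+2rB)+(1-\lambda)b\subset\dom f$, convexity gives
\[
R_{n}\leq\delta_{n}:=\lambda\sup_{a+2rB}R_{n}+(1-\lambda)R_{n}(b),
\]
and $\delta_{n}\rightarrow0$. Let $x\in\overline{x}+\rho B$ and
$x_{k}^{\ast}\in\partial f_{k}(x)$ for $k\geq1$. By Theorem \ref{t-main},
$y_{n}^{\ast}:=w^{\ast}$-$\sum_{k\geq n}x_{k}^{\ast}$ exists. Summing the
subgradient inequalities and using
$2R_{n}(\overline{x})\leq R_{n}(x)+R_{n}(2\overline{x}-x)$, we get for $u\in B$
\[
\rho\langle u,y_{n}^{\ast}\rangle\leq R_{n}(x+\rho u)-R_{n}(x)
\leq2\delta_{n}-2R_{n}(\overline{x}).
\]
Hence $\Vert y_{n}^{\ast}\Vert\leq2(\delta_{n}-R_{n}(\overline{x}))/\rho
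\rightarrow0$. This proves the last assertion, and it turns the weak$^{\ast}$
convergence in (I)--(III), given by Theorem \ref{t-main}, into norm convergence.
\hfill$\square$

\section{An application to the conjugate of the sum}

The formula for the conjugate \cite[Prop.\ 15 (v)]{ValZal:16} follows from
Theorem \ref{t-main} by the Young--Fenchel inequality. This step is the same as
in \cite{ValZal:16}.

\begin{proposition}
\label{p-conj}Under the hypotheses of Theorem \ref{t-main}, every
$x^{\ast}\in\partial f(\overline{x})$ satisfies
\[
f^{\ast}(x^{\ast})=\min\bigg\{\sum_{n\geq1}f_{n}^{\ast}(x_{n}^{\ast})\ \Big|\
x_{n}^{\ast}\in\dom f_{n}^{\ast}\ (n\geq1),\ \
x^{\ast}=w^{\ast}\text{-}\sum_{n\geq1}x_{n}^{\ast}\bigg\}.
\]
A decomposition of $x^{\ast}$ attains the minimum exactly when
$x_{n}^{\ast}\in\partial f_{n}(\overline{x})$ for all $n\geq1$.
\end{proposition}

Proof. Given a decomposition, put
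$\gamma_{n}:=f_{n}(\overline{x})+f_{n}^{\ast}(x_{n}^{\ast})-\langle\overline{x},x_{n}^{\ast}\rangle$.
Then $\gamma_{n}\geq0$, with equality if and only if
$x_{n}^{\ast}\in\partial f_{n}(\overline{x})$. Summation gives, in
$(-\infty,\infty]$,
\[
\sum_{n\geq1}f_{n}^{\ast}(x_{n}^{\ast})
=\langle\overline{x},x^{\ast}\rangle-f(\overline{x})+\sum_{n\geq1}\gamma_{n}
=f^{\ast}(x^{\ast})+\sum_{n\geq1}\gamma_{n}.
\]
By Theorem \ref{t-main}, there is a decomposition for which all the
$\gamma_{n}$ vanish. \hfill$\square$

\begin{example}
\emph{(\cite[Sect.\ 4]{ValZal:16})} Given real energy levels $\sigma_{n}$, let
$f_{n}(x,y):=e^{x+\sigma_{n}y}$ on $\mathbb{R}^{2}$ and
$f:=\sum_{n\geq1}f_{n}$. Then $\dom f_{n}^{\ast}=\{(w,\sigma_{n}w)\mid w\geq0\}$
and $f_{n}^{\ast}(w,\sigma_{n}w)=w(\ln w-1)$, with $0\ln0:=0$. Take
$(\overline{x},\overline{y})\in\inte(\dom f)$, where continuity is automatic,
and put $\overline{u}_{n}:=e^{\overline{x}+\sigma_{n}\overline{y}}$. By Theorem
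\ref{t-main}, the series $\sum_{n\geq1}\overline{u}_{n}(1,\sigma_{n})$
converges to some $(u,v)\in\partial f(\overline{x},\overline{y})$. By
Proposition \ref{p-conj}, $(\overline{u}_{n})$ is the unique minimizer of
$\sum_{n\geq1}u_{n}(\ln u_{n}-1)$ subject to $u_{n}\geq0$,
$\sum_{n\geq1}u_{n}=u$ and $\sum_{n\geq1}\sigma_{n}u_{n}=v$, and the minimum
equals $f^{\ast}(u,v)$.
\end{example}

\end{document}
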